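# The High-Accuracy Oracle Complexity of Fair Optimization with Convex and Quasi-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a point ε-fair if no agent can gain more than ε at the expense only of agents who remain at least as well off. We determine how many first-order oracle calls are needed to find such a point. There are M objectives, each 1-Lipschitz on $\mathbb R^d$, and the feasible set is a known convex body of diameter at most 1. One call reports on all objectives at one point, and ε is below an absolute constant.

For convex objectives and $\varepsilon\le 1/d$, the answer is $\Theta(d\min\{M,d\}\log(1/\varepsilon))$. The randomized complexity for strictly quasi-convex objectives is the same when $\varepsilon\le 1/(dM)$. For general quasi-convex objectives it rises to $\Theta(dM\log(1/\varepsilon))$, provided that $\varepsilon\le1/d$ and $M\le\varepsilon^{-d/9}$. All lower bounds allow randomization. The main algorithm is a single cutting-plane run, analyzed with Helly's theorem.

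## 1 Introduction

Consider M agents who must share one decision:

$$\text{Minimize }(f_1(x),\dots,f_M(x))\quad\text{subject to }x\in Z\subset\mathbb R^d. \tag{1}$$

Here $f_j(x)$ is the cost to agent j. Kizilkale [1] proposed selecting a Pareto efficient point at which no envy can feasibly be relieved. For strictly quasi-convex costs, he gave a sequential method with a bound of $2M^2$ exactly solved subproblems. Classical methods for max-min fairness also solve a sequence of subproblems, typically one or more per agent [2, 3].

Counting subproblems does not tell us what fairness costs. Each subproblem is posed on the near-optimal set of its predecessors, and these sets become very thin. The exact answer can be unstable even for convex problems [4, 7]. Approximate notions were developed in [4, 5, 6], together with methods that again use a sequence of single-objective solves.

For convex costs and the approximation notion of [5, 6], one can instead apply a cutting-plane method to a scalarization. Ordered averages with geometric weights [8] lead to $O(dM\log(1/\varepsilon))$ oracle calls. The exponential loss [7] leads to $O(d\varepsilon^{-1}\log M)$ calls if all costs lie in [0,1]. Neither covers the setting of [1], since sums of quasi-convex functions need not be quasi-convex. We know of no earlier lower bound for this problem beyond the $\Omega(d\log(1/\varepsilon))$ calls needed for one objective [9, 10].

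We prove the following bounds for 1-Lipschitz costs on a feasible set of diameter at most 1. Throughout,

$$m=\min\{M,d+1\}.$$

| Objectives | Calls sufficient | Calls necessary, for small ε |
|---|---|---|
| Convex | $O(dm\log(d/\varepsilon))$ | $\Omega(dm\log(1/\varepsilon))$ |
| Strictly quasi-convex | $O(dm\log(dM/\varepsilon))$, randomized | $\Omega(dm\log(1/\varepsilon))$ |
| Quasi-convex | $O(dM\log(d/\varepsilon))$ | $\Omega(dM\log(1/\varepsilon))$, if $M\le\varepsilon^{-d/9}$ |

At high accuracy, fairness thus costs as much as about $\min\{M,d\}$ ordinary convex minimizations in the first two classes. The last row shows that the strictness assumed in [1] matters. Without it, every additional agent can cost another minimization.

Section 2 defines approximate fairness and states the theorems. Section 3 gives the algorithms, and Section 4 contains the proofs.

## 2 Fairness

A step of the algorithm in [1] lowers one agent's cost as far as possible. Other costs may rise, but not above that agent's new cost. We ask for a point where every such step gains little.

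### 2.1 Approximate Feasible Envy

**Definition 1.** *Let $x\in Z$. A point $y\in Z$ is an ε-improvement for agent i at x if*

$$f_i(y)<f_i(x)-\varepsilon\quad\text{and}\quad f_j(y)\le\max\{f_j(x),f_i(y)\}\ \text{ for all }j.\tag{2}$$

*The point x is ε-fair if no agent has an ε-improvement. It is strongly ε-fair if this remains true when the maximum in (2) is replaced by $\max\{f_j(x),f_i(x)\}$.*

An ε-fair point is *ε-Pareto efficient*: no cost can fall by more than ε unless another cost rises. A strongly ε-fair point also excludes every feasible envy in the sense of [1] whose gain exceeds ε.

For convex costs, 0-fairness is classical max-min fairness [2]. Indeed, if a move helps an agent and hurts only agents who are strictly better off, a short step along it satisfies (2) with ε = 0. For ε > 0, the definition limits what an agent could gain. It does not assert closeness to an exactly fair point.

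### 2.2 The Cost of Fairness

Fix a norm on $\mathbb R^d$, with closed balls $B(c,r)$ and dual norm $\|\cdot\|_*$. The set Z is a known convex body, meaning a compact convex set with nonempty interior. Its diameter is at most 1.

Each $f_j:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and quasi-convex, that is, its sublevel sets are convex. It is *strictly* quasi-convex if $f_j(z)<\max\{f_j(x),f_j(y)\}$ whenever z lies strictly between distinct points x and y.

A *normal* of f at x is a vector g with $\|g\|_*=1$ such that

$$f(y)<f(x)\ \Longrightarrow\ g\cdot(y-x)\le0 .$$

Normals exist by the separation theorem. A *call* at $x\in\mathbb R^d$ returns the value and a normal of every $f_j$ at x. For convex objectives it returns subgradients instead. These supply normals by rescaling, and if a subgradient is zero then every unit vector is a normal. We count only calls.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. A strongly ε-fair point can be found:*

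*(a) for convex objectives, deterministically with $O(dm\log(d/\varepsilon))$ calls;*

*(b) for strictly quasi-convex objectives, by a randomized algorithm that never returns a wrong answer and, with probability at least 9/10, stops within $O(dm\log(dM/\varepsilon))$ calls;*

*(c) for strictly quasi-convex objectives, deterministically with $O(d^2m\log(d/\varepsilon))$ calls.*

The bounds in (a) and (c) do not depend on M once $M>d$.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. For quasi-convex objectives, an ε-fair point can be found deterministically with $O(dM\log(d/\varepsilon))$ calls.*

**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $Z=[-1/2,1/2]^d$, with the maximum norm. Suppose a randomized algorithm makes at most T calls and returns an ε-fair point with probability at least 2/3 on every instance of a class.*

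*(a) For strictly convex objectives, $T\ge c_0\,dm\log(1/\varepsilon)$. This holds even if the algorithm need only exclude ε-improvements that raise at most one cost.*

*(b) For quasi-convex objectives and $M\le\varepsilon^{-d/9}$, we have $T\ge c_0\,dM\log(1/\varepsilon)$. This holds even if only ε-Pareto efficiency is required.*

By part (a), restricting envy to pairs of agents, as in [1], does not make the high-accuracy problem cheaper.

The theorems also settle the high-accuracy complexity of the notion in [5, 6]. Write $f_{[1]}\ge\dots\ge f_{[M]}$ for the sorted costs. Call $x\in Z$ *ε-lexicographically optimal* if there are no $y\in Z$ and k such that $f_{[l]}(y)\le f_{[l]}(x)$ for all $l<k$ and $f_{[k]}(y)<f_{[k]}(x)-\varepsilon$.

**Corollary 1.** *For convex objectives and $0<\varepsilon\le1/2$, an ε-lexicographically optimal point can be found deterministically with $O(dm\log(dM/\varepsilon))$ calls. The lower bound of Theorem 3(a) holds for this task too, under the same conditions.*

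## 3 The Algorithms

Both algorithms give each agent a *cap* $u_j$, which never increases. Put

$$K(u)=\{y\in Z: f_j(y)\le u_j\text{ for all }j\}.$$

They maintain a convex body P with $K(u)\subseteq P\subseteq Z$, which they cut at or near its centroid, as in the center of gravity method [9]. They also keep a set A of *active* agents. An agent leaves A once it is certain to have no ε-improvement at the final output.

### 3.1 Convex and Strictly Quasi-Convex Objectives

Set $\eta=\varepsilon/(10d)$. A *probe* at c produces, for every j, a number $a_j\ge f_j(c)$ and a vector $g_j$ such that, for all y,

$$f_j(y)\le a_j\ \Longrightarrow\ g_j\cdot(y-c)\le\eta, \tag{3}$$

$$f_j(y)\ge a_j-\eta+\min\{0,\,g_j\cdot(y-c)\}. \tag{4}$$

The probe is *ρ-safe* if $f_j\le a_j$ on $B(c,\rho)$ for all j. Lemma 3 constructs probes.

The algorithm serves the worst-off agent among those who might still gain substantially inside P. It does not solve that agent's problem to completion. It makes one cut and then chooses again.

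---

**Algorithm 1** Fair Cutting-Plane Algorithm

**Input:** Problem (1) with convex or strictly quasi-convex objectives, and ε.
**Output:** A strongly ε-fair point.
**Initialize:** $P=Z$, $A=\{1,\dots,M\}$, and $u_j=\infty$ for all j.

1. Let c be the centroid of P, and make a call at c.
2. If $f_j(c)>u_j$ for some j, let g be the normal of $f_j$ at c. Intersect P with $\{y:g\cdot(y-c)\le0\}$ and go to step 1.
3. Probe at c. Set
$$W=\{j\in A:\max_{y\in P}g_j\cdot(c-y)>\varepsilon/2\},\qquad t=\max_{j\in W}a_j,$$
with $t=-\infty$ if W is empty.
4. For each $j\in A$, replace $u_j$ by $\min\{u_j,\max\{a_j,t\}\}$. Then remove from A every j with $a_j>t$.
5. If W is empty, return c. Otherwise choose $i\in W$ with $a_i=t$, intersect P with $\{y:g_i\cdot(y-c)\le\eta\}$, and go to step 1.

---

### 3.2 General Quasi-Convex Objectives

On a plateau of $f_j$, a normal need not support the closed sublevel set, so we lose (3). The second algorithm therefore examines agents one at a time. Set

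$$\kappa=(10d^2)^{-d},\qquad\theta=\kappa(\varepsilon/2)^d.$$

Let R be the least integer with $(4/5)^R\le\theta^2$, and put $\rho_0=\varepsilon/(4R)$. To *tighten* P is to cut it, keeping $K(u)$ inside, until $\operatorname{vol}K(u)\ge\kappa\operatorname{vol}P$ is certified. Lemma 6 shows how.

---

**Algorithm 2** Fair Algorithm for Quasi-Convex Objectives

**Input:** Problem (1) with quasi-convex objectives, and ε.
**Output:** An ε-fair point.
**Initialize:** $P=Z$, $A=\{1,\dots,M\}$, x the centroid of Z, and all caps equal to $1+\max_jf_j(x)$. Store all answers, so that no point is called twice.

1. If A is empty, return x. Otherwise choose $i\in A$ with the largest cap. Set $Q=P$ and $\tau_s=u_i-\varepsilon/4-s\rho_0$ for $0\le s\le R$.
2. For $s=1,\dots,R$, make a call at the centroid c of Q.
   - If $c\in K(u)$ and $f_i(c)\le\tau_s$, the search *succeeds*. Set $u_i=\tau_{s-1}$, $x=c$, $P=Q$, and go to step 1.
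   - Otherwise cut Q through c, using the normal of an objective that violates one of these conditions.
3. The search has *failed*. Tighten P. If now $\operatorname{vol}Q<\theta\operatorname{vol}P$, remove i from A. Go to step 1.

---

## 4 Analysis

We use two classical theorems.

* **Grünbaum [11].** A halfspace whose boundary passes through the centroid of a convex body contains at most $1-1/e$ of its volume.
* **Helly** (see [12]). Finitely many convex sets in $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ of them does.

### 4.1 Two Volume Estimates

The first estimate is a standard shallow-cut argument; compare [13].

**Lemma 1.** *Let P be a convex body with centroid c. Let $g\ne0$ and $w=\max_{y\in P}g\cdot(c-y)$. Then the set $P\cap\{y:g\cdot(y-c)\le w/(5d)\}$ has volume at most $\frac45\operatorname{vol}P$.*

*Proof.* Shrink the set by the factor $(1+1/(5d))^{-1}$ toward a point of P attaining w. The image lies in $P\cap\{y:g\cdot(y-c)\le0\}$. The volume ratio is therefore at most $e^{1/5}(1-1/e)<4/5$. □

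The second estimate is the reason that the number of agents can be replaced by the dimension. A lowering of the caps from u to u′ is *ρ-safe* if there is a *witness* $c\in K(u')$ such that $f_j\le u'_j$ on $B(c,\rho)$ for every j whose cap changed.

**Lemma 2.** *Let $0<\rho\le1$, and start from caps with $K(u)=Z$. After any finite sequence of ρ-safe lowerings, $K(u)$ contains a translate of $\rho^mZ$. In particular,*

$$\operatorname{vol}K(u)\ge\rho^{dm}\operatorname{vol}Z.$$

*Proof.* For the final caps, let $C_j=\{y\in Z:f_j(y)\le u_j\}$. Agents whose caps never changed have $C_j=Z$ and can be ignored. Number the others in the order of their last change, breaking ties arbitrarily. Let $c_j$ be the witness of the last change for j. Then $c_j\in C_i$ whenever $i\le j$.

Define $H_j(y)=(1-\rho)c_j+\rho y$. Since Z is convex and has diameter at most 1,

$$H_j(Z)\subseteq Z\cap B(c_j,\rho)\subseteq C_j.$$

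Convexity also gives $H_j(C_i)\subseteq C_i$ for $i\le j$. Hence, for $j_1<\dots<j_r$,

$$H_{j_r}\circ\dots\circ H_{j_1}(Z)\subseteq C_{j_1}\cap\dots\cap C_{j_r}.$$

The left side is a translate of $\rho^rZ$, so it contains a translate of $\rho^mZ$ if $r\le m$.

The sets $\{v\in\mathbb R^d:v+\rho^mZ\subseteq C_j\}$ are convex. A subfamily of at most $d+1$ of them has at most m members, and therefore has a common point. By Helly's theorem, all of them do. □

Applying Helly's theorem to translation vectors is a classical device [12]. Here it turns a loss of one factor ρ per agent into at most $d+1$ such factors in total.

### 4.2 Algorithm 1

**Lemma 3.** *For convex objectives, the call at c gives an η-safe probe. For strictly quasi-convex objectives, $2d$ further calls give an $(\eta/d)$-safe probe. Alternatively, two further calls at random points always give a probe, and for each $0<\rho\le\eta$ it is ρ-safe with probability at least $1-Md\rho/\eta$.*

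*Proof.* In the convex case, take $a_j=f_j(c)+\eta$ and let $g_j$ be the subgradient. The subgradient inequality gives (3) and (4). The Lipschitz condition gives safety.

In the strictly quasi-convex case, choose a finite nonempty set $V=-V\subset B(0,\eta)$ and call at every point of $c+V$. Let $p_j$ maximize $f_j$ on $c+V$. Put $a_j=f_j(p_j)$, and let $g_j$ be the normal at $p_j$. Then $f_j\le a_j$ on the convex hull of $c+V$, which contains c. Also $|g_j\cdot(p_j-c)|\le\eta$.

If $f_j(y)\le a_j$ and $y\ne p_j$, the midpoint of y and $p_j$ has value less than $a_j$. Thus $g_j\cdot(y-p_j)\le0$, which gives (3).

By the definition of a normal and continuity, $f_j\ge a_j$ on the halfspace $g_j\cdot(y-p_j)\ge0$. The distance from a point y to this halfspace is $\max\{0,-g_j\cdot(y-p_j)\}$. The Lipschitz condition now gives (4). This way of bounding a quasi-convex function goes back to Nesterov [14].

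For the deterministic probe, choose unit vectors $e_1,\dots,e_d$ of maximum absolute determinant, and set $V=\{\pm\eta e_1,\dots,\pm\eta e_d\}$. By Cramer's rule, each coordinate of a vector v in this basis has absolute value at most $\|v\|$. Hence the convex hull of V contains $B(0,\eta/d)$.

For the random probe, set $V=\{\pm\eta\xi\}$ with ξ uniform in $B=B(0,1)$. Fix j. Independently of ξ, choose a maximizer p of $f_j$ on $B(c,\rho)$ and a normal g at p. If safety fails for j, then both values $f_j(c\pm\eta\xi)$ are less than $f_j(p)$. Therefore

$$\pm\eta\, g\cdot\xi\le g\cdot(p-c)\le\rho,$$

so $|g\cdot\xi|\le s$, where $s=\rho/\eta$.

Choose $e\in B$ with $g\cdot e=1$. The set $\{v\in B:g\cdot v\ge s\}$ contains $se+(1-s)\{v\in B:g\cdot v\ge0\}$. By symmetry,

$$\Pr[|g\cdot\xi|\le s]\le1-(1-s)^d\le ds.$$

A union bound over j finishes the proof. □

**Lemma 4.** *Algorithm 1 maintains $K(u)\subseteq P$. Let $0<\rho<1$ and $N=\lceil5dm\ln(1/\rho)\rceil$. If every probe made in the first N iterations is ρ-safe, the algorithm stops within N iterations.*

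*Proof.* The cut in step 2 preserves $K(u)$ by the definition of a normal. In step 5 we have $u_i\le a_i$, so the cut preserves $K(u)$ by (3).

Both cuts multiply the volume by at most 4/5. For step 5 this follows from Lemma 1, because $w>\varepsilon/2=5d\eta$.

With a ρ-safe probe, step 4 is a ρ-safe lowering with witness c. Indeed, c satisfies the old caps, and every changed cap is at least $a_j$. If N iterations were completed without stopping, Lemma 2 would give $\rho^{dm}\le(4/5)^N$. This is false, since $\ln(5/4)>1/5$. □

**Lemma 5.** *Any point x returned by Algorithm 1 is strongly ε-fair.*

*Proof.* The active agents always share one cap, and no cap is smaller. To see this inductively, let U be their cap before step 4. Agents who remain active receive $\min\{U,t\}$. Agents who leave receive $\min\{U,a_j\}$, which is at least as large.

The output satisfies the final caps, and hence all earlier caps. Every agent leaves A at some point, since $t=-\infty$ in the last iteration.

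Fix i, and consider the iteration in which i leaves. Let P and u denote the body and the caps just before step 4. Since $a_i>t$, we have $i\notin W$, and the new cap of i is at most $a_i$. By (4), every $y\in P$ satisfies

$$f_i(y)\ge a_i-\eta-\varepsilon/2\ge f_i(x)-\varepsilon. \tag{5}$$

Now let $y\in Z$ satisfy $f_j(y)\le\max\{f_j(x),f_i(x)\}$ for all j. We have $f_j(x)\le u_j$ and $f_i(x)\le u_i\le u_j$. Thus $y\in K(u)\subseteq P$, and (5) applies. □

*Proof of Theorem 1.* Correctness is Lemma 5. Parts (a) and (c) follow from Lemmas 3 and 4 with $\rho=\eta$ and $\rho=\eta/d$, respectively.

For (b), use independent random probes and put $\rho=(\eta/(60d^2M^2))^2$. Then $N\le6dM\ln(1/\rho)$ and $\ln(1/\rho)\le\rho^{-1/2}$. The probability that some probe in the first N iterations is not ρ-safe is at most

$$NMd\rho/\eta\le6d^2M^2\sqrt\rho/\eta=1/10.$$

Otherwise the algorithm makes at most $3N=O(dm\log(dM/\varepsilon))$ calls. □

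### 4.3 Algorithm 2

Tightening uses the familiar idea of rounding a body by building a simplex inside it; compare [13].

**Lemma 6.** *Suppose $K(u)\subseteq P$ and $K(u)$ has positive volume. Then P can be tightened so that every call, with $d+1$ exceptions, produces a cut multiplying $\operatorname{vol}P$ by at most 4/5.*

*Proof.* For the current body P with centroid c, put $P^-=c-\frac1{5d}(P-c)$. We test points $v\in P^-$ for membership in $K(u)$.

If $v\notin K(u)$, we obtain a halfspace $g\cdot(y-v)\le0$ containing $K(u)$, either from a violated cap or from the known set Z. Since $g\cdot(v-c)\le\frac1{5d}\max_{y\in P}g\cdot(c-y)$, Lemma 1 applies to this cut. Only finitely many such cuts can occur, because $K(u)$ has positive volume.

We collect points $v_0,\dots,v_d\in K(u)$. To find $v_0$, test the centroid, cutting after each rejection. Given $v_0,\dots,v_{k-1}$, choose a nonzero linear functional $\ell_k$ that vanishes on $v_l-v_0$ for all $l<k$. Test a point v of $P^-$ maximizing $|\ell_k(v-v_0)|$. After a rejection, cut and repeat with the new $P^-$. Let $v_k$ be the accepted point, and put $\beta_k=|\ell_k(v_k-v_0)|$.

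When $v_k$ is accepted, the range of $\ell_k$ on $P^-$ has length at most $2\beta_k$. Thus $\beta_k>0$, and the range of $\ell_k$ on P has length at most $10d\beta_k$. Later cuts preserve this bound.

The matrix $(\ell_k(v_l-v_0))_{k,l=1}^d$ is triangular with nonzero diagonal, so the map $(\ell_1,\dots,\ell_d)$ is invertible. It sends the simplex with vertices $v_0,\dots,v_d$ to one of volume $\prod_k\beta_k/d!$. It sends the final P into a box of volume $(10d)^d\prod_k\beta_k$. The simplex lies in $K(u)$, so

$$\frac{\operatorname{vol}K(u)}{\operatorname{vol}P}\ge\frac1{d!\,(10d)^d}\ge\kappa.\qquad\square$$

*Proof of Theorem 2.* After s cuts in a search, Q contains $K(u)\cap\{f_i\le\tau_s\}$. A success at stage s comes after $s-1$ cuts and sets $u_i=\tau_{s-1}$, so it preserves $K(u)\subseteq P$. This lowering is $\rho_0$-safe, since $f_i(c)\le\tau_{s-1}-\rho_0$. Hence, throughout the run,

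$$x\in K(u),\qquad \operatorname{vol}P\ge\operatorname{vol}K(u)\ge\rho_0^{dm}\operatorname{vol}Z. \tag{6}$$

*Number of calls.* We have $R=O(d\log(d/\varepsilon))$ and $\ln(1/\rho_0)=O(\log(d/\varepsilon))$. Call a cut *permanent* if it is made in a successful search or a tightening. By (6), there are $O(dm\log(d/\varepsilon))$ permanent cuts.

Every point called in a successful search is the centroid of Z or of a body produced by a permanent cut. No point is called twice, so the same bound covers all calls in successful searches.

At most M failed searches remove an agent. Consider any other failed search, and let $V_0$ be the volume of P before tightening. Afterwards,

$$\theta\operatorname{vol}P\le\operatorname{vol}Q\le\theta^2V_0.$$

The tightening therefore multiplied the volume by at most θ. By (6), this happens at most $dm\ln(1/\rho_0)/\ln(1/\theta)=O(m)$ times.

Apart from calls that produce permanent cuts, each failure costs at most $R+d+1$ calls. The total is $O(dM\log(d/\varepsilon))$. The run is finite, since each success lowers a cap by at least ε/4 and $u_j\ge\min_Zf_j$.

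*Fairness.* Consider the moment when i is removed, and let u be the caps at that time. We claim that

$$f_i(y)>u_i-\varepsilon\quad\text{for all }y\in K(u). \tag{7}$$

If y violated this, then $(1-\frac\varepsilon2)y+\frac\varepsilon2K(u)$ would lie in $K(u)\cap\{f_i\le u_i-\varepsilon/2\}$. That set is contained in Q, because $\tau_R=u_i-\varepsilon/2$. We would get $\operatorname{vol}Q\ge(\varepsilon/2)^d\kappa\operatorname{vol}P$, contrary to the removal test.

The largest active cap never increases. Each cap either has its initial value or was obtained by subtracting at most ε/2 from the largest active cap of an earlier time. Thus $u_j\ge u_i-\varepsilon/2$ for all j.

The final output x belongs to $K(u)$. An ε-improvement y for i at x would satisfy $f_i(y)<u_i-\varepsilon$, and also $f_j(y)\le\max\{u_j,u_i-\varepsilon\}=u_j$ for all j. This contradicts (7). □

### 4.4 Lower Bounds

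All norms in this subsection are maximum norms. We begin with a version of the hard single-objective family of Nemirovski and Yudin [9], analyzed by the string-guessing method of Braun, Guzmán and Pokutta [10]. We give the details because calls outside Z are allowed.

A referee hides independent fair bits. In one *move*, a player names bits one at a time and guesses each before it is shown. The move ends at the first wrong guess, if not earlier. Each previously hidden bit is guessed wrongly with probability 1/2. Therefore

$$T\text{ moves uncover at most }2T\text{ bits in expectation.} \tag{8}$$

For $\sigma=(\sigma^1,\dots,\sigma^b)\in(\{-1,1\}^n)^b$, define $\pi_0=0$, $\pi_k=\pi_{k-1}+4^{-k}\sigma^k$, and

$$h_\sigma(y)=\max\Big\{0,\ \max_{1\le k\le b}4^{-k}\big(\|y-\pi_k\|-\tfrac12 4^{-k}\big)\Big\},\qquad y\in\mathbb R^n.$$

This function is convex and (1/4)-Lipschitz. Since $\|\pi_l-\pi_k\|\le4^{-k}/3$ for $l\ge k$, it vanishes at $\pi_b$, and $\|\pi_b\|\le1/3$.

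Say that y *hits* σ if the sign vector of $y-\pi_{k-1}$ equals $\sigma^k$ for every k. We take the sign of 0 to be +1.

**Lemma 7.** *The value and a subgradient of $h_\sigma$ at y can be obtained in one move. If y hits σ, this move uncovers all of σ. Otherwise $h_\sigma(y)\ge\frac12 16^{-b}$.*

*Proof.* For $k=1,2,\dots$, name the bits $\sigma^k_r$ in decreasing order of $|y_r-\pi_{k-1,r}|$, guessing the sign of $y_r-\pi_{k-1,r}$. All guesses are right exactly when y hits σ, and then $h_\sigma$ is known.

Otherwise let the first wrong guess be at $(k,r)$. Then

$$|y_r-\pi_{k,r}|=|y_r-\pi_{k-1,r}|+4^{-k}.$$

By the chosen order, this is at least $|y_s-\pi_{k,s}|$ for every coordinate s not yet named in round k.

Put $D=\|y-\pi_k\|-\frac124^{-k}$, so that $D\ge\frac124^{-k}$. For $l>k$,

$$\|y-\pi_l\|\le D+\tfrac56 4^{-k}<3D.$$

The lth term of $h_\sigma(y)$ is therefore smaller than the kth. Viewing $h_\sigma$ as a maximum of affine functions, we see that the maximum at y is attained by a piece determined by the named bits. That piece gives the value and a subgradient. Finally, $h_\sigma(y)\ge4^{-k}D\ge\frac1216^{-b}$. □

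We now show that L agents can amplify a fairness tolerance ε into an optimization accuracy $(4\varepsilon)^L$. Assume $\varepsilon\le1/8$, and put

$$L=\min\{M,\lceil d/2\rceil\},\qquad n=d-L+1,\qquad\lambda=4\varepsilon,\qquad\delta=\lambda^L.$$

Write $x=(y,z_2,\dots,z_L)$ with $y\in\mathbb R^n$, and let $h=h_\sigma$. Define

$$\phi_1(x)=h(y)-\min_{1\le k\le L}\sum_{l=2}^k\lambda^{l-1}z_l.$$

Set $\phi_k(x)=z_k$ for $2\le k\le L$, and $\phi_k=0$ for $k>L$. With $q(x)=\frac1d\sum_{r=1}^d\sqrt{1+x_r^2}$, the objectives are

$$f_k(x)=\tfrac12\big(\phi_k(x)+h(y)+\delta q(x)\big)-2\min\{k,L+1\}. \tag{9}$$

The three functions inside the parentheses are convex, and the last is strictly convex. Their Lipschitz constants are at most 5/4, 1/4 and 1/2. Thus each $f_k$ is strictly convex and 1-Lipschitz.

The first term of (9) lies in $[0,1/2]$ at the origin, and hence in $[-1/2,1]$ on Z. Consequently, for $k\le L$ and $j>k$, every value of $f_j$ on Z is below every value of $f_k$ on Z.

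**Lemma 8.** *If $x\in Z$ and $h(y)\ge\delta$, then some agent $k\le L$ has an ε-improvement at x that raises no cost except possibly that of agent $k+1$.*

*Proof.* Put $S_k=\sum_{l=1}^k\lambda^{l-1}\phi_l(x)$ for $k\le L$. By the definition of $\phi_1$,

$$\min_kS_k=h(y)\ge\lambda^L.$$

Hence there is a smallest k with $S_k>\lambda^k/2$. Define $v_l=\phi_l(x)$ for $l\le L$, except that

$$v_k=\phi_k(x)-S_k/\lambda^{k-1},\qquad v_{k+1}=1/2\ \text{ if }k<L.$$

If $k\ge2$, then $v_k=-S_{k-1}/\lambda^{k-1}\in[-1/2,0]$ by the minimality of k. Therefore $x'=(\pi_b,v_2,\dots,v_L)$ belongs to Z.

Let $S'_l=\sum_{i=1}^l\lambda^{i-1}v_i$. We have $S'_l=S_l\ge0$ for $l<k$, and $S'_k=0$. For $l>k$, since $\lambda\le1/2$,

$$S'_l\ge\tfrac12\Big(\lambda^k-\sum_{i>k}\lambda^i\Big)\ge0.$$

Thus $\min_lS'_l=0$, and $\phi_1(x')=-\min_l(S'_l-v_1)=v_1$. It follows that $\phi_l(x')=v_l$ for all $l\le L$.

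The common term $h+\delta q$ does not increase from x to x′, because h falls by at least δ and q rises by at most 1. So $f_k$ falls by at least $S_k/(2\lambda^{k-1})>\lambda/4=\varepsilon$. Only $f_{k+1}$ can rise, and it stays below $f_k(x')$. □

*Proof of Theorem 3(a).* Let b be the largest integer with $\frac1216^{-b}\ge\delta$. For small enough $\varepsilon_0$, we have $b\ge6$ and $b=\Omega(L\log(1/\varepsilon))$.

Choose σ uniformly and use the objectives (9). By Lemma 7, a call to all M objectives can be answered in one move. By Lemmas 7 and 8, the y-part of a correct output hits σ. One further move at the output then leaves all $nb$ bits uncovered.

By (8), the success probability is at most $2(T+1)/(nb)$. Hence $T\ge nb/3-1\ge nb/6$. Since $n\ge d/2$ and $L\ge m/4$, the result follows. □

*Proof of Theorem 3(b).* Put $n=d$, $b'=\lfloor\frac18\log_2\frac1{4\varepsilon}\rfloor$ and $b=2b'$. Then $\frac1216^{-b}\ge2\varepsilon$. For small enough $\varepsilon_0$, we also have $b'\ge\max\{6,\frac19\log_2(1/\varepsilon)\}$, and therefore $M\le2^{db'}$.

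Give each agent j a string $\sigma(j)$ with b rounds. The first b′ rounds are public and differ between agents. The remaining $db'$ bits of each string are hidden, independent and fair. Choose an agent J uniformly and independently, and set

$$f_J=\min\{h_{\sigma(J)},2\varepsilon\},\qquad f_j\equiv2\varepsilon\quad(j\ne J).$$

These functions are quasi-convex and 1-Lipschitz. For every j, the oracle returns the normal obtained from $h_{\sigma(j)}$ by Lemma 7. This is valid for J, since $f_J(y)<f_J(x)$ implies the same inequality for $h_{\sigma(J)}$. Any normal is valid for a constant function.

A point that does not hit $\sigma(J)$ has $f_J=2\varepsilon$. It is not ε-Pareto efficient, since J can reach cost 0 without affecting anyone else. So a correct output must hit $\sigma(J)$. Treat the output as one more call.

Compare this run with the run in which all objectives equal $2\varepsilon$ and the same normals are returned. The two runs agree until a call hits $\sigma(J)$, and the second run is independent of J.

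In the second run, each call is a single move on the hidden bits. Indeed, in the first round where two public prefixes differ, the guesses for the two agents coincide, so a guess is wrong for at least one of them. Thus guessing gets past the public prefix for at most one agent.

Hitting a string uncovers all its $db'$ hidden bits. By (8), the expected number of strings hit is at most $2(T+1)/(db')$. The success probability is therefore at most $2(T+1)/(Mdb')$, which gives $T\ge Mdb'/6$. □

*Proof of Corollary 1.* Following [3], consider the convex functions $G_k=f_{[1]}+\dots+f_{[k]}$. Fix $x_0\in Z$ and put

$$F_k(x)=\big(G_k(x)-G_k(x_0)\big)/M-3k.$$

These functions are convex and 1-Lipschitz. After one call at $x_0$, a call to the $f_j$ answers a call to the $F_k$. On Z we have $|F_k+3k|\le1$.

Use Theorem 1(a) to find an $(\varepsilon/M)$-fair point x for the $F_k$. Suppose that y and k show that x is not ε-lexicographically optimal. Then $F_l(y)\le F_l(x)$ for $l<k$, and $F_k(y)<F_k(x)-\varepsilon/M$. Also $F_l(y)<F_k(y)$ for $l>k$. So y is an $(\varepsilon/M)$-improvement, a contradiction.

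For the lower bound, the objectives (9) satisfy $f_{[k]}=f_k$ on Z. The improvement in Lemma 8 therefore also violates ε-lexicographic optimality, and the proof of Theorem 3(a) applies. □

## 5 Conclusion

For Lipschitz convex or strictly quasi-convex objectives at high accuracy, fairness multiplies the randomized oracle complexity of optimization by a factor of order $\min\{M,d\}$. Each agent in a chain can multiply the required accuracy by a factor of order ε, and Helly's theorem limits this loss to $d+1$ agents. Plateaus remove the limit on the number of calls, because each agent can then hide an improvement in a different place.

Three questions remain. The logarithms in our upper and lower bounds differ when ε is not polynomially small. For strictly quasi-convex objectives with $M>d$, our deterministic bounds exceed the lower bound by up to a factor of order d, apart from logarithms. Finally, we have counted oracle calls only, and have not optimized the arithmetic between calls, which includes computing centroids.
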